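# A short regret analysis of multi-agent congestion cost minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trivedi and Hemachandra (2023) state that their MACCM algorithm has regret $\widetilde O(B^{1.5}d\sqrt{nK/c_{\min}}+B^2nd^2/c_{\min})$ for $n$ agents and $K$ episodes. Their proof uses three conditions that are absent from the statement: the cost estimates are exact, the joint action is greedy, and each period costs at least $nc_{\min}$. We give a short proof of the full bound under these conditions, with the same confidence radius. We also show that the bound fails if any one condition is dropped, so the theorem as printed is false. Our proof follows one agent through its own epochs and uses one concentration inequality. It needs neither an interval decomposition nor the elliptical potential lemma, and it also simplifies the single-agent analysis of Min et al. (2022).

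## 1 INTRODUCTION

When several vehicles share a network, the cost of a link depends on how many of them use it. Trivedi and Hemachandra (2023), cited below as TH, model this as a stochastic shortest path (SSP) problem with unknown linear mixture transitions. Their Theorem 1 states that, with probability at least $1-\delta$, the multi-agent congestion cost minimization (MACCM) algorithm satisfies

$$
R_K=\widetilde O\left(\Big(B^{1.5}d\sqrt{\frac{nK}{c_{\min}}}+\frac{B^2nd^2}{c_{\min}}\Big)\log^2\frac{KBnd}{c_{\min}\delta}\right). \tag{1}
$$

Their analysis extends that of Min et al. (2022). It cuts time at every episode end and at every update by any agent, and treats updating and non-updating agents separately.

Two observations make this unnecessary. First, every agent estimates the value of the whole team, so it is enough to analyze one agent. Second, the rule that ends an epoch already bounds the estimation error within it. Until the determinant doubles, the squared normalized feature lengths sum to less than one.

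The contributions are as follows.

a) We prove a regret bound that holds for any way of choosing actions (Theorem 1). Under the three conditions used in TH's proof, it gives (1) with the stated dependence on $n,d,B,K,c_{\min}$ and $\delta$ (Corollary 1).

b) We do not prove (1) without these conditions, because it is then false. Proposition 1 gives a counterexample for each condition. In two of them, MACCM as printed has linear regret.

c) For the averaging network of TH's experiments, a small change to MACCM gives $\sqrt K$ regret with unknown costs (Corollary 2).

## 2 PROBLEM SETTING

There are $n$ agents on a finite network. A state $s$ lists their nodes and an action $a=(a^1,\dots,a^n)$ lists their links. An episode starts at $s_{init}$ and ends at the absorbing state $g$, in which every agent is at the goal node.

Until it reaches the goal, agent $i$ pays
$$c^i(s,a)=\kappa^i(s,a)\cdot\#\{j:a^j=a^i\}\ \ge\ c_{\min},$$
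and afterwards it pays nothing. The factor $\kappa^i$ is private. We normalize $\kappa^i\le1$, as in TH's Appendix C.3, and take $c_{\min}\in(0,1]$. The team cost is $\bar c=\frac1n\sum_ic^i\le n$.

Let $c_0>0$ be a lower bound for $\bar c$ on the reachable states other than $g$. One can always take $c_0=c_{\min}/n$. Put $D=nd$.

**Assumption 1 (Proper policy).** Some stationary deterministic policy reaches $g$ almost surely from every state.

Let $V^\star$ be the optimal value function. It satisfies $V^\star(g)=0$ and $V^\star=\min_a(\bar c+\mathbb PV^\star)$. As in TH, $B_\star=\max_sV^\star(s)\ge1$, and a bound $B\ge B_\star$ is known.

**Assumption 2 (Linear mixture).** We have $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^\star\rangle$, where $\phi$ is known, $\theta^\star\in\mathbb R^D$ and $\|\theta^\star\|_2\le\sqrt D$. For every $V$ with values in $[0,B]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most $B\sqrt D$.

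Number the periods of the $K$ episodes $t=1,\dots,T_K$, where $T_K$ may be infinite. In period $t$ the team plays $a_t$ at $s_t$ and moves to $s_t'$. Then $s_{t+1}=s'_t$, unless $s'_t=g$, in which case $s_{t+1}=s_{init}$.

Agent $i$ estimates $\bar c$ by $\bar c(s,a;w^i_t)=\langle\psi(s,a),w^i_t\rangle$, for known features $\psi(s,a)\in\mathbb R^k$. TH's regret and the regret in true costs are, respectively,
$$
R_K=\sum_{t=1}^{T_K}\frac1n\sum_{i=1}^n\bar c(s_t,a_t;w_t^i)-KV^\star(s_{init}),\qquad
\bar R_K=\sum_{t=1}^{T_K}\bar c(s_t,a_t)-KV^\star(s_{init}).
$$
TH display the benchmark inside the sum over periods, but their proof subtracts it once, as here. They write it as $V^{i\star}$ and identify it with $V^\star$.

## 3 MACCM ALGORITHM

We recall the algorithm, resolving ambiguous indices in the pseudocode as TH's Appendix C.3 does. Fix $\lambda\ge1$ and $\delta\in(0,1)$, and write $\|x\|_M=\sqrt{x^\top Mx}$. TH's confidence radius is
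$$
\beta_t=B\sqrt{D\ell_t}+\sqrt{\lambda D},\qquad \ell_t=\log\Big(\frac{4nt^2}{\delta}\Big(1+\frac{tB^2}{\lambda}\Big)\Big)>1 .
$$

**Actions.** In period $t$, agent $i$ holds a table $Q^i_t$ and $V^i_t=\min_aQ^i_t(\cdot,a)$. Initially both are $1$ off $g$ and $0$ at $g$. The agent plays
$$a^i_t\in\arg\min_{a^i}\max_{a^{-i}}Q^i_t(s_t,a^i,a^{-i}). \tag{2}$$

**Cost estimates.** Let $L_t$ be the consensus matrix and $\psi_t=\psi(s_t,a_t)$. Starting from $w^i_1=0$,
$$w^i_{t+1}=\sum_jL_t(i,j)\Big[w^j_t+\tfrac1{t+1}\big(c^j(s_t,a_t)-\langle\psi_t,w^j_t\rangle\big)\psi_t\Big]. \tag{3}$$

**Transition estimates.** From here on we omit the agent's index. The agent forms
$$
x_t=\phi_{V_t}(s_t,a_t),\qquad \Sigma_t=\lambda I+\sum_{u\le t}x_ux_u^\top,\qquad \hat\theta_t=\Sigma_t^{-1}\sum_{u\le t}x_uV_u(s'_u),
$$
and the confidence set $\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{\Sigma_t}\le\beta_t\}$. Let $\mathcal B$ be the set of $\theta$ for which $\langle\phi,\theta\rangle$ is a transition kernel with $g$ absorbing.

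**Planning.** The agent calls the routine MAEVI (multi-agent extended value iteration) at the end of period $1$. After a call at time $\tau$, it calls again at the end of the first period $t$ with
$$\det\Sigma_t\ge2\det\Sigma_\tau\quad\text{or}\quad t\ge2\tau. \tag{4}$$
The call at $\tau$ uses the *planning cost* $\hat c=\bar c(\cdot,\cdot;w_\tau)$. From $V^{(0)}=0$ it iterates
$$
Q^{(l)}=\hat c+\Big(1-\frac1\tau\Big)\min_{\theta\in\mathcal C_\tau\cap\mathcal B}\langle\theta,\phi_{V^{(l-1)}}\rangle,\qquad V^{(l)}=\min_aQ^{(l)}(\cdot,a). \tag{5}
$$
It returns $Q^{(l)}$ once $\|V^{(l)}-V^{(l-1)}\|_\infty<1/\tau$, and returns $0$ if $\mathcal C_\tau\cap\mathcal B$ is empty. The output is used from period $\tau+1$ until the next call. For $t\ge2$, let $\hat c_t$ be the planning cost from which $Q_t$ was computed.

## 4 MAIN RESULTS AND OUTLINE OF PROOFS

TH's proof uses the following three conditions. Appendix numbers refer to their arXiv version.

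- **(C1) Exact costs:** $\bar c(\cdot,\cdot;w^i_t)=\bar c$. Appendices A.4–A.6 and C.3 drop the time index of $w^i_t$ and treat the corresponding optimal value as $V^\star$.
- **(C2) Greedy joint action:** $Q^i_t(s_t,a_t)=V^i_t(s_t)$. This is the first step of Appendix C.3.
- **(C3) Cost per period:** one can take $c_0=nc_{\min}$. Appendix A.2 bounds the cost of $T$ periods below by $nc_{\min}T$.

Our theorem charges for departures from (C1) and (C2). For a fixed agent, define
$$
\Delta_t=(\bar c-\hat c_t)(s_t,a_t)+Q_t(s_t,a_t)-V_t(s_t),\qquad \Delta=\sum_{t=2}^{T_K}\Delta_t .
$$
Also put $\sigma=B+\sqrt\lambda$ and $X=K\sigma D/(\delta\min\{1,c_0\})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix an agent whose planning costs satisfy $0\le\hat c\le\bar c$. Let the actions be chosen by (2), or by any other rule that depends on the past. With probability at least $1-\delta$, all of this agent's MAEVI calls terminate and*
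$$
\bar R_K\le2\Delta+C\left(\sigma D\sqrt{\frac{KB_\star}{c_0}}\,\log X+\frac{\sigma^2D^2}{c_0}\log^2X\right), \tag{6}
$$
*where $C$ is an absolute constant.*

Under (C1) and (C2) we have $\Delta=0$ and $R_K=\bar R_K$. Substituting $D=nd$ and $c_0=nc_{\min}$ gives TH's bound, with one logarithm fewer in the leading term.

**Corollary 1 (TH's Theorem 1, with its conditions stated).** *Under Assumptions 1 and 2 and (C1)–(C3), with probability at least $1-\delta$,*
$$
R_K=O\left(B^{1.5}d\sqrt{\frac{nK}{c_{\min}}}\,\log\frac{2KBnd}{c_{\min}\delta}+\frac{B^2nd^2}{c_{\min}}\log^2\frac{2KBnd}{c_{\min}\delta}\right).
$$

As in (1), $\lambda$ is treated as a constant. The implied constant is absolute for $1\le\lambda\le B^2$, and (6) gives the dependence for larger $\lambda$.

The proof of Theorem 1 is in Appendix A.1. It uses two lemmas, both under the hypotheses of the theorem.

**Concentration and optimism.** Let $\xi_t=V_t(s'_t)-\langle\theta^\star,x_t\rangle$ be the transition noise.

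**Lemma 1.** *With probability at least $1-\delta$, all calls terminate, every output satisfies $0\le V\le V^\star$, and in every period $t$,*
$$\theta^\star\in\mathcal C_t,\qquad\Big|\sum_{u\le t}\xi_u\Big|\le B\sqrt{t\ell_t}.$$

**Epochs.** Fix a finite $T\le T_K$. An *epoch* is a set of periods $(\tau,\tau']$, where $\tau<T$ is a call time and $\tau'$ is the earlier of $T$ and the next call time. The epochs partition $\{2,\dots,T\}$. Let $J$ be their number.

**Lemma 2.** *On the event of Lemma 1, $J\le2D\ell_T$, and every epoch satisfies*
$$\sum_{\tau<t<\tau'}\|x_t\|^2_{\Sigma_\tau^{-1}}<1.$$

Given these lemmas, each epoch contributes at most $3B$ to the regret directly, and at most $5\beta_T^2$ to the sum of squared estimation errors. The Cauchy–Schwarz inequality then bounds the total.

**Unknown costs.** The term $\Delta$ can be kept small without knowing $\bar c$ in advance.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose $\bar c=\langle\psi,w^\star\rangle$ with $w^\star$ unknown, $k\le D$ and $L_t=\mathbf 1\mathbf 1^\top/n$. Modify MACCM as follows.*

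1. *Perform (3) before planning. At time $\tau$, plan with $\hat c(s,a)=\bar c(s,a)$ if $\psi(s,a)\in\operatorname{span}(\psi_1,\dots,\psi_\tau)$, and with $\hat c(s,a)=0$ otherwise.*
2. *Also call MAEVI whenever this span grows.*
3. *Let each agent play its coordinate of the lexicographically first minimizer of $Q_t(s_t,\cdot)$.*

*This needs no additional messages. With probability at least $1-\delta$, the bound (6) holds without the term $2\Delta$, for a larger absolute constant $C$.*

## 5 COUNTEREXAMPLES

None of (C1)–(C3) can be removed from Corollary 1. The instances below satisfy all four assumptions of TH, including those on the consensus matrix and on the rank of $\psi$. In each, $\bar c$ is exactly linear in $\psi$.

**Proposition 1.**

*(a) There is a one-agent instance on which (C2) and (C3) hold and MACCM has $R_K/K\to1/2$.*

*(b) There is a two-agent instance on which (C3) holds and MACCM has $R_K/K\to1/2$. This remains true if the agents start with exact costs, so that (C1) also holds.*

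*(c) Let $n$ be a multiple of $12$ and $K=n^2/36$. For every algorithm, even a centralized one that knows the costs, there is an instance with $d=2$, $c_{\min}=1$ and $B_\star=4/3$ on which $\bar R_K\ge n^2/216$ with probability at least $3/16$.*

In (a), the recursion (3) overprices a link that is then never tried. In (b), the rule (2) sends both agents along the same link. In (c), the right side of (1) is $n^{3/2}$ up to logarithms when $B=B_\star$ and $\delta=1/8$. Hence no algorithm attains (1) in true costs under TH's assumptions alone. The proofs are in Appendix B.

## 6 RELATED WORK

The closest earlier proof is the analysis of LEVIS by Min et al. (2022), which TH adapt. Di et al. (2023) follow its interval decomposition for a variance-aware algorithm. Under (C1) and (C2), MACCM is essentially LEVIS on the joint state space. The bound (1) is then the LEVIS bound for dimension $nd$ and minimum cost $nc_{\min}$, so the rate is not new.

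We keep the outline of that analysis: optimism, a one-step Bellman inequality, and telescoping. Bounding time by cost divided by $c_0$ is also standard (Tarbouriech et al., 2020; Rosenberg et al., 2020). The table lists what changes.

| Earlier proofs | This proof |
|---|---|
| Union bound over agents, merged update times, two classes of agents (TH) | One agent |
| Intervals cut by both episodes and updates | The agent's own epochs |
| Comparison of the $\Sigma_t$ and $\Sigma_\tau$ norms, then the elliptical potential lemma | Rule (4) and $\det(I+M)\ge1+\operatorname{tr}M$ |
| Nested induction with clipped regressions and a union bound over epochs | One stopping time |
| Separate arguments for optimism and for contraction | One monotonicity argument |
| Self-normalized and Azuma–Hoeffding inequalities | The self-normalized inequality only |

The self-normalized inequality and determinant doubling are due to Abbasi-Yadkori et al. (2011). The inequality $\det(I+M)\ge1+\operatorname{tr}M$ appears in proofs of matrix versions of the elliptical potential lemma, such as Golowich and Moitra (2024, Lemma 6.4). Here it is applied directly to the doubling rule. Monotone value iteration from zero is classical (Bertsekas, 2012).

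Learning a noiseless linear function by tracking a span, as in Corollary 2, is a standard device (Li et al., 2008). Proposition 1(c) adapts the hypercube lower bound for linear bandits (Dani et al., 2008), which Min et al. also use for SSP. Its unit costs are obtained as in Chavan et al. (2025), who prove an $\Omega(\sqrt K)$ lower bound for the multi-agent problem.

## 7 DISCUSSION

The transition-learning part of MACCM reduces to a single-agent problem with a short analysis. The multi-agent difficulties lie in $\Delta$: the agents must learn the costs without overpricing untried links, and they must agree on a joint minimizer. Rules (2) and (3) guarantee neither. Corollary 2 achieves both under exact averaging. We do not give such a repair for general time-varying communication networks.

# APPENDIX

Appendix A proves the results of Section 4, and Appendix B proves Proposition 1. Appendix C states the concentration inequality.

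## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 1

Work on the event of Lemma 1. Fix a finite $T\le T_K$, and write
$$\ell=\ell_T,\qquad r=\sum_{t\le T}\bar c(s_t,a_t)-KV^\star(s_{init}).$$
It suffices to bound $r$ by the right side of (6), and then let $T$ increase to $T_K$. Note that every $\Delta_t$ is nonnegative.

**One period.** Let $t$ lie in the epoch $(\tau,\tau']$, and let $V$ be the value function used in that epoch. Let $\theta_t\in\mathcal C_\tau\cap\mathcal B$ attain the minimum at $(s_t,a_t)$ in the last iteration of (5). The previous iterate is within $1/\tau$ of $V$, and $\theta_t$ defines a probability kernel. Since $V\le B$ and $B\ge1$,
$$
(Q_t-\hat c_t)(s_t,a_t)\ \ge\ \Big(1-\frac1\tau\Big)\Big(\langle\theta_t,x_t\rangle-\frac1\tau\Big)\ \ge\ \langle\theta_t,x_t\rangle-\frac{2B}\tau .
$$
Put $e_t=\langle\theta^\star-\theta_t,x_t\rangle$. By the definitions of $\xi_t$ and $\Delta_t$, this inequality is
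$$
\bar c(s_t,a_t)\le V(s_t)-V(s'_t)+\frac{2B}{\tau}+e_t+\xi_t+\Delta_t. \tag{7}
$$

**One epoch.** We bound the terms of (7) over $(\tau,\tau']$.

- The terms $V(s_t)-V(s'_t)$ telescope, except at restarts. As $0\le V\le V^\star$, their sum is at most $B$, plus $V^\star(s_{init})$ for each restart inside the epoch.
- By (4), the epoch has at most $\tau$ periods. So the terms $2B/\tau$ sum to at most $2B$.
- Both $\theta^\star$ and $\theta_t$ lie in $\mathcal C_\tau$, so $|e_t|\le2\beta_T\|x_t\|_{\Sigma_\tau^{-1}}$. Also $|e_{\tau'}|\le B\le\beta_T$, because $e_{\tau'}$ is a difference of two averages of $V$. By Lemma 2, the sum of $e_t^2$ over the epoch is at most $5\beta_T^2$.

**All epochs.** By Cauchy–Schwarz, $\sum_{t=2}^Te_t\le\beta_T\sqrt{5JT}$. There are fewer than $K$ restarts. Period $1$ costs at most $n$, and $|\xi_1|\le1$. Summing (7) therefore gives
$$
r\le\Delta+n+1+3BJ+B\sqrt{T\ell}+\beta_T\sqrt{5JT}\ \le\ \Delta+12\sigma D\ell\sqrt T. \tag{8}
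$$
The last step uses $J\le2D\ell$, $\beta_T\le\sigma\sqrt{D\ell}$ and $n+1\le\sigma D$.

**Removing $T$.** If $r\le2\Delta$, we are done. Otherwise (8) gives $0<r\le24\sigma D\ell\sqrt T$. Also $c_0T\le KB_\star+r$. With $A=24\sigma D\ell/\sqrt{c_0}$, these give $r^2\le A^2(KB_\star+r)$, and hence
$$r\le A\sqrt{KB_\star}+A^2.$$
It remains to check that $\ell=O(\log X)$. The same two inequalities give $T\le25X\ell\sqrt T$. By its definition, $\ell\le3\log(2XT)\le12(2XT)^{1/4}$. Thus $T=O(X^5)$, and so $\ell=O(\log X)$. ∎

### A.2 Proof of Lemma 1

Consider a call with $\theta^\star\in\mathcal C_\tau$. The map $V^{(l-1)}\mapsto V^{(l)}$ in (5) is monotone, since every $\theta\in\mathcal B$ defines a probability kernel. It sends $0$ to a nonnegative function, since $\hat c\ge0$. Taking $\theta=\theta^\star$ shows that it sends $V^\star$ to at most $\min_a(\bar c+\mathbb PV^\star)=V^\star$. Hence
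$$0=V^{(0)}\le V^{(1)}\le\dots\le V^\star .$$
The state space is finite, so the iterates converge uniformly. The call therefore terminates, with $0\le V\le V^\star$.

Let $\rho$ be the first $t$ with $\theta^\star\notin\mathcal C_t$, or $T_K$ if there is none. For $t\le\rho$, the function $V_t$ is either the initial one or the output of a call before $\rho$. So $0\le V_t\le B$. The AM–GM inequality and Assumption 2 give
$$\det\Sigma_t\le(\operatorname{tr}\Sigma_t/D)^D\le(\lambda+tB^2)^D. \tag{9}$$

Let $\mathcal F_{t-1}$ be the history just before $s'_t$ is drawn. It determines $x_t$ and the event $\{t\le\rho\}$. Given $\mathcal F_{t-1}$, the variable $\xi_t\mathbf 1\{t\le\rho\}$ has mean zero and lies in an interval of length $B$.

Apply Lemma 3 to this noise twice with $\eta=\delta/2$, first with $(y_t,\mu)=(x_t,\lambda)$ and then with $(y_t,\mu)=(1,1)$. Set $y_t=0$ after $\rho$. With probability at least $1-\delta$, for all $t\le\rho$,
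$$
\Big\|\sum_{u\le t}\xi_ux_u\Big\|_{\Sigma_t^{-1}}^2\le\frac{B^2}4\Big(D\log\Big(1+\frac{tB^2}\lambda\Big)+2\log\frac2\delta\Big)\le B^2D\ell_t,
$$
$$
\Big(\sum_{u\le t}\xi_u\Big)^2\le(1+t)\frac{B^2}4\log\frac{4(1+t)}{\delta^2}\le B^2t\ell_t .
$$
The definition of $\hat\theta_t$ gives
$$\Sigma_t(\hat\theta_t-\theta^\star)=\sum_{u\le t}\xi_ux_u-\lambda\theta^\star,\qquad\text{where }\|\lambda\theta^\star\|_{\Sigma_t^{-1}}\le\sqrt{\lambda D}. \tag{10}$$
So $\|\hat\theta_t-\theta^\star\|_{\Sigma_t}\le\beta_t$ for all $t\le\rho$. This includes $t=\rho$ when $\rho$ is finite. Hence there is no first failure, and $\rho=T_K$. ∎

### A.3 Proof of Lemma 2

The quantity $t\det\Sigma_t$ is increasing. By (4), it at least doubles from each call to the next. With (9), this gives
$$2^J\le2T(1+TB^2/\lambda)^D\le e^{D\ell_T},$$
so $J\le2D\ell_T$.

For an epoch $(\tau,\tau']$, let $M=\Sigma_\tau^{-1/2}\big(\sum_{\tau<t<\tau'}x_tx_t^\top\big)\Sigma_\tau^{-1/2}$. Its eigenvalues are nonnegative, and no call occurs strictly between $\tau$ and $\tau'$. Therefore
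$$
1+\sum_{\tau<t<\tau'}\|x_t\|_{\Sigma_\tau^{-1}}^2=1+\operatorname{tr}M\le\det(I+M)=\frac{\det\Sigma_{\tau'-1}}{\det\Sigma_\tau}<2. \qquad ∎
$$

### A.4 Proof of Corollary 2

Under exact averaging all agents hold the same $w_t$, and (3) becomes
$$w_{t+1}-w_t=\tfrac1{t+1}\big(\bar c(s_t,a_t)-\langle\psi_t,w_t\rangle\big)\psi_t .$$
Here $\psi_t\ne0$, because $\bar c(s_t,a_t)>0$. So each agent can read off $\bar c(s_t,a_t)$ and compute $\hat c$ by linearity. Clearly $0\le\hat c\le\bar c$. All agents hold the same table, so (C2) holds.

There are at most $k\le D$ additional calls, so $J\le3D\ell_T$. The only change in the proof of Theorem 1 is that the constant $12$ in (8) becomes $15$.

Finally, $\Delta_t=0$ unless $\psi_t$ enlarges the span, and $\Delta_t\le n$ always. Since $c_0\le B_\star\le\sigma$, we get $\Delta\le nk\le D^2\le\sigma^2D^2/c_0$. ∎

## B PROOF OF PROPOSITION 1

Take $L_t=\mathbf 1\mathbf 1^\top/n$ and $\psi(g,\cdot)=0$ throughout. As in TH's experiments, parallel links are allowed. Let $\mathbf e$ be the first coordinate vector.

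In (a) and (b) the transitions are deterministic, with $d=1$, $\phi=\mathbb P\,\mathbf e$ and $\theta^\star=\mathbf e$. Then $\xi_t=0$, so (10) gives $\theta^\star\in\mathcal C_t$ for all $t$. At a state from which every action leads to $g$, MAEVI therefore returns $Q=\hat c$. By (4), calls occur at times $1$ and $2$. Neither example depends on how ties are broken.

### B.1 Part (a)

One agent crosses two forced links and then chooses between links $u$ and $v$ to the goal. Link $v$ costs $1/2$ and has feature $(2,1)$. The other links cost $1$ and have feature $(1,0)$. Thus $w^\star=(1,-3/2)$ and $V^\star(s_{init})=5/2$. Conditions (C2) and (C3) hold because $n=1$.

As long as $v$ is unused, (3) gives $w_t=(1-1/t,\,0)$. A call at $\tau\ge2$ then prices $u$ at $1-1/\tau>0$ and $v$ at twice that. The first choice is made in period $3$, so by induction $v$ is never used. Hence
$$R_K=\sum_{t\le3K}\Big(1-\frac1t\Big)-\frac{5K}2=\frac K2-O(\log K). \qquad ∎$$

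### B.2 Part (b)

Two agents each choose one of two links $u,v$ that lead directly to the goal. Let $\kappa^i=3/4$ when both choose $u$, and $\kappa^i=1$ otherwise. At $s_{init}$,
$$\bar c(u,v)=\bar c(v,u)=1,\qquad\bar c(u,u)=\tfrac32,\qquad\bar c(v,v)=2 .$$
So $V^\star(s_{init})=B_\star=1$, and (C3) holds with $c_{\min}=1/2$. Take $k=1$, $\psi=\bar c/2$ and $w^\star=2$.

Both agents hold the same $w_t$, and
$$2-w_{t+1}=\Big(1-\frac{\psi_t^2}{t+1}\Big)(2-w_t),\qquad \psi_t\in[\tfrac12,1].$$
Whether $w_1=0$ or $w_1=2$, it follows that $w_t\to2$ and that $w_t>0$ for $t\ge2$.

From period $3$ on, $Q_t(s_{init},\cdot)$ is therefore a positive multiple of $\bar c$. The worst case of $\bar c$ is $3/2$ for link $u$ and $2$ for link $v$. By (2), both agents choose $u$ in every such period. Thus $R_K/K\to3/2-1=1/2$. ∎

### B.3 Part (c)

Take two nodes and links $a^i\in\{-1,1\}$. Let $\kappa^i$ be the reciprocal of the congestion, so that $c^i=1$ off the goal. Take $k=1$ and $\psi=\bar c$.

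For $z\in\{-1,1\}^n$, let $\theta^\star=(1,z)$ and
$$
\phi(g|s_{init},a)=\Big(\frac12,\frac a{4n}\Big),\qquad\phi(s_{init}|s_{init},a)=\Big(\frac12,-\frac a{4n}\Big).
$$
For $s\neq s_{init}$ let $\phi(g|s,a)=\mathbf e$. All other features are zero, and vectors are padded with zeros to length $2n$. Assumption 2 holds with $d=2$.

In each period the team pays $1$ and reaches $g$ with probability $\frac12+\frac{\langle a,z\rangle}{4n}\in[\frac14,\frac34]$. Otherwise it stays at $s_{init}$. So $V^\star(s_{init})=B_\star=4/3$.

Run the algorithm for $T=n^2/24=3K/2$ periods, playing a fixed action after episode $K$. Flipping one coordinate of $z$ changes each success probability by $1/(2n)$. The relative entropy between Bernoulli laws satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the two laws of the history have relative entropy at most
$$T\cdot\frac1{4n^2}\cdot\frac{16}3=\frac1{18}.$$
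By Pinsker's inequality, their total variation distance is at most $1/6$.

For uniformly random $z$, it follows that $\mathbb E[z_ia^i_t]\le1/6$ for all $i$ and all $t\le T$. The number $N$ of completed episodes thus has $\mathbb EN\le13T/24$. Markov's inequality gives $\Pr(N\ge K)\le13/16$.

So for some $z$, with probability at least $3/16$, we have $T_K>T$. On this event,
$$\bar R_K>\frac{3K}2-\frac{4K}3=\frac{n^2}{216}. \qquad ∎$$

## C A USEFUL RESULT

**Lemma 3 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $(\mathcal F_t)$ be a filtration. Let $y_t\in\mathbb R^m$ be $\mathcal F_{t-1}$-measurable and let $\xi_t\in\mathbb R$ be $\mathcal F_t$-measurable. Suppose that, given $\mathcal F_{t-1}$, $\xi_t$ has mean zero and lies in an interval of length $B$. Fix $\mu>0$ and $\eta\in(0,1)$, and put $\Lambda_t=\mu I+\sum_{u\le t}y_uy_u^\top$. With probability at least $1-\eta$, for all $t$,*
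$$
\Big\|\sum_{u\le t}\xi_uy_u\Big\|^2_{\Lambda_t^{-1}}\le\frac{B^2}{4}\log\frac{\det\Lambda_t}{\mu^m\eta^2}.
$$

This is the cited theorem with sub-Gaussian parameter $B/2$, which Hoeffding's lemma provides.
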